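# What the Firing Rates of a Spiking Neural Network Can Compute

Claude

*Autonomous unpublished manuscript*

**Abstract**

Networks of integrate-and-fire neurons are commonly understood as solvers of convex programs. Chou, Chung and Lu made this precise for the *simple spiking neural network (SNN)*, which has connectivity $A^\intercal A$, constant input $A^\intercal\mathbf b$, no leak and no delay. When its spikes are weak enough, its firing rate approximately solves $\ell_1$ minimization. They asked what else the model can compute, and what the spikes contribute.

We answer both questions for every rational spiking strength $\alpha\in(0,2)$. A continuous function of the input currents is computed at a polynomial rate by a finite simple SNN with algebraic weights **if and only if it is Hölder continuous and computable in linear space**. For functions such as products, exponentials and sines, the error at time $t$ is $O(\log t/t)$, within a logarithm of optimal. With no requirement on speed, one fixed network has every continuous function as an exact tuning curve, the function being selected by one extra current. Finally, the $\ell_1$ program predicts the total firing rate of every simple SNN within a factor $2/(2-\alpha)$, and no algorithm achieves a smaller factor.

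## 1 Introduction

Since the recordings of Adrian [Adr26], one of the first things measured about a neuron has been its *tuning curve*, the firing rate as a function of a steady stimulus. A basic task for theory is to say which tuning curves a given kind of network can produce. The oldest model in which this can be asked is the *integrate-and-fire* model [Lap07]. Each neuron accumulates its input in a potential. On reaching a threshold it fires a spike, which shifts its own potential and those of its neighbors.

For networks with positive semidefinite connectivity, the usual answer comes from convex optimization. Barrett, Denève and Machens [BDM13] predicted the rates of leaky networks of this kind from a quadratic program. Chou, Chung and Lu [CCL17, CCL19] isolated a model without leak, the *simple SNN*:

$$\frac{d\mathbf u(t)}{dt}=-\alpha A^\intercal A\,\mathbf s(t)+A^\intercal\mathbf b. \tag{1}$$

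Here $\mathbf u$ holds the potentials, $\mathbf s$ is the spike train and $\alpha$ is the spiking strength. They proved that if $A$ satisfies a regularity condition and $\alpha$ is small in terms of $A$, the firing rate approximately minimizes $\|\mathbf x\|_1$ subject to $A\mathbf x=\mathbf b$. Both programs predict piecewise linear tuning curves. In this picture a spike is an inexact projection onto a polytope, and the inexactness is an error term.

The questions behind [CCL17], which return as open problems in [CCL19], reach further:

- Which functions can the firing rate of a simple SNN compute, and which can it compute efficiently?
- What does a spike contribute that a projection does not?

Our answer to the first question is that all continuous functions can be computed, and that efficient computation coincides with linear space. Here "efficient" has the same meaning as in [CCL17]: accuracy $\epsilon$ is reached in time polynomial in $1/\epsilon$.

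Our answer to the second is memory. A spike has a fixed length, so it overshoots the projection, and the overshoots can store the configuration of a computer. Since this computer can influence the total firing rate, we also obtain the exact limit on how well that rate can be predicted.

### 1.1 Related works

Rigorous work on firing rates has concentrated on convergence to convex programs. Examples are least squares and $\ell_1$ minimization [CCL17, CCL19], and LASSO in a related model [TLD17]. We know of no earlier characterization of the functions computed by the firing rates of (1).

A second line of work builds general computers from neurons. Siegelmann and Sontag [SS94] did so with analog neurons, and Maass [Maa96] with spiking neurons. The closest work is that of Maass and Ruf [MR99] on piecewise constant pulses. They related such networks to register machines that only add constants and compare, and showed that real parameters allow the simulation of Turing machines. Our shift machines are of this kind, and storing a counter as an irrational phase goes back at least to that work.

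Those spiking constructions choose directed synapses and delays freely. In (1) there are no delays, every synapse acts back with equal weight, and all potentials start at zero. The input is a constant current and the output is a time average. The other known simulations in restricted dynamics that are closest to ours use systems that grow with the computation [Orp96, CRW19, SS20].

Abadie, Hutter and Bölcskei [AHB26] recently showed that a fixed recurrent ReLU network can approximate a given continuous function arbitrarily well by running longer. Such a network can multiply its state by constants, whereas (1) can only translate its state. Our characterization is similar in spirit to the description of polynomial time by polynomial differential equations [BGP17].

We borrow three further devices. Machine states are placed at the vertices of a simplex, as in Welper's work on gradient descent [Wel20]. Tapes are stored in counters, as in [FMR68]. An infinite string is stored in a point of a Cantor set, as in [SS94].

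### 1.2 Paper structure

Section 2 gives the model and the results. Section 3 proves the limitations shared by all simple SNNs. Section 4 shows how to program one. Section 5 returns to $\ell_1$ minimization, and Section 6 treats the precision of the weights. The technical lemmas are proved in the appendices.

## 2 Preliminaries

Throughout, $\alpha\in(0,2)$ is a fixed rational number, the threshold is $1$, and

$$\rho:=\frac{2}{2-\alpha}.$$

Logarithms are to base 2. The expression $x\pm y$ denotes a number within $y$ of $x$.

### 2.1 The simple SNN model

Let $A\in\mathbb R^{m\times n}$ have unit columns $A_1,\dots,A_n$, and let $\mathbf b\in\mathbb R^m$. As in [CCL17], neurons may fire positive or negative spikes. A negative index negates, so $A_{-i}=-A_i$ and $\mathbf u_{-i}=-\mathbf u_i$.

Let $\mathbf S(t)\in\mathbb Z^n$ count the positive minus the negative spikes of each neuron in $[0,t]$. The *dual vector*, the potentials and the *firing rate* are

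$$\mathbf v(t)=t\mathbf b-\alpha A\mathbf S(t),\qquad \mathbf u(t)=A^\intercal\mathbf v(t),\qquad \hat{\mathbf x}(t)=\frac{\alpha\mathbf S(t)}{t}.$$

**Definition 1 (run)** *A run is a sequence of spikes $(t_k,i_k)$ with $i_k\in\{\pm1,\dots,\pm n\}$ and nondecreasing times, finitely many in each bounded interval, such that*

1. *$\mathbf u_{i_k}\ge1$ just before the $k$-th spike, and*
2. *$\|\mathbf u(t)\|_\infty\le1$ whenever $t$ is not a spike time.*

*A $\xi$-run is defined in the same way, with $1-\xi$ in condition 1 and $1+\xi$ in condition 2.*

Spikes at the same instant take effect one after another. The *canonical run* always fires the first index with $\mathbf u_i\ge1$, in a fixed order, and lets time pass when there is none.

**Remark 1** Our constructions work for every run, so they do not depend on how ties are broken. They never produce a negative spike, so they also apply to the one-sided model.

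### 2.2 Computational problems

**Problem 1 ($\ell_1$ minimization)** *Find $\mathbf{OPT}:=\min\{\|\mathbf x\|_1: A\mathbf x=\mathbf b\}$.*

The potentials depend only on the projection of $\mathbf b$ onto the column space of $A$. In Problem 1 and Lemma 1 we replace $\mathbf b$ by this projection.

A *network with $d$ inputs* consists of a matrix $A$ and an affine map $\mathbf b(\mathbf z)=\mathbf b_0+\sum_{j=1}^d z_j\mathbf b_j$. It is *algebraic* if all entries of $A,\mathbf b_0,\dots,\mathbf b_d$ are algebraic numbers.

**Problem 2 (computing a function)** *Given $f:[0,1]^d\to[0,1]$, find a network with $d$ inputs such that $\hat{\mathbf x}_1(t)\to f(\mathbf z)$ for every $\mathbf z\in[0,1]^d$ and every run.*

Such a network *computes* $f$. It has *error* $O(\epsilon(t))$ if $|\hat{\mathbf x}_1(t)-f(\mathbf z)|=O(\epsilon(t))$ uniformly over inputs, runs and $t\ge2$. The network stays fixed as the accuracy improves.

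**Definition 2 (linear space)** *A function $f:[0,1]^d\to[0,1]$ is computable in linear space if a Turing machine, given a point $\mathbf z$ whose coordinates have $k$ binary places, outputs a rational within $2^{-k}$ of $f(\mathbf z)$ using $O(k+1)$ tape cells.*

### 2.3 Our results

The main theorem identifies the functions that a simple SNN computes efficiently.

**Theorem 2.1** *Let $f:[0,1]^d\to[0,1]$ be continuous.*

1. *Some algebraic network computes $f$ with error $O(t^{-\kappa})$, for some $\kappa>0$, if and only if $f$ is Hölder continuous and computable in linear space.*
2. *If $f$ is Lipschitz and computable in linear space by a machine that also runs in polynomial time, then some algebraic network computes $f$ with error $O(\log t/t)$.*

Part 2 covers $z_1z_2$, $e^{-z}$ and $\sin z$. Error $o(1/t)$ is impossible unless $f\equiv 0$, because $t\hat{\mathbf x}_1(t)\in\alpha\mathbb Z$. Part 1 also covers non-convex optimization in fixed dimension. If $F$ is Lipschitz and computable in linear space, then grid search shows that $\min_{\mathbf y}F(\mathbf z,\mathbf y)$ is too.

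If speed is ignored, a single network suffices for all functions.

**Theorem 2.2** *For every $d$ there is one algebraic network with $d+1$ inputs that has the following property. Let $f:[0,1]^d\to[0,1]$ be continuous, or a pointwise limit of continuous functions. Then there is $\omega\in[0,1]$ such that, on input $(\mathbf z,\omega)$, we have $\hat{\mathbf x}_1(t)\to f(\mathbf z)$ for every $\mathbf z$ and every run.*

The next theorem says exactly how much of the convex picture survives.

**Theorem 2.3** *Every run of every simple SNN satisfies*

$$\mathbf{OPT}-O(1/t)\le\|\hat{\mathbf x}(t)\|_1\le\rho\cdot\mathbf{OPT}.\tag{2}$$

*For every $\epsilon>0$ the following also hold.*

1. *There is an algebraic network with one input such that, for $z=1/k$ with $k\in\mathbb N$, the total rate $\|\hat{\mathbf x}(t)\|_1$ has a limit independent of the run. The limit is at most $(1+\epsilon)\mathbf{OPT}$ if the $k$-th Turing machine halts, and at least $(\rho-\epsilon)\mathbf{OPT}$ otherwise.*
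2. *There is an algebraic instance $(A,\mathbf b)$ with $\mathbf{OPT}>0$, $\liminf\|\hat{\mathbf x}(t)\|_1\le(1+\epsilon)\mathbf{OPT}$ and $\limsup\|\hat{\mathbf x}(t)\|_1\ge(\rho-\epsilon)\mathbf{OPT}$.*

*In particular, let $\rho'<\rho$. No algorithm, given an algebraic instance for which the limit exists, finds a number $X$ with $X\le\lim\|\hat{\mathbf x}(t)\|_1\le\rho'X$.*

For $\alpha=1$, a linear program thus predicts the total rate within a factor 2, and a factor 1.99 is undecidable.

**Remark 2** These results are consistent with [CCL19], where $\alpha$ is chosen after $A$. Here $A$ is chosen after $\alpha$. Our networks are large and highly structured, and we make no claim about generic matrices or leaky neurons. They use irrational weights. Section 6 shows that this is necessary, and that $O(\log(1/\epsilon))$ bits of each weight suffice for accuracy $\epsilon$ in Theorem 2.1.

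## 3 Warm-up: What every simple SNN obeys

We first prove the "only if" direction of Theorem 2.1.

**Theorem 3.1** *If an algebraic network computes a continuous function $f$ with error $O(t^{-\kappa})$, where $\kappa>0$, then $f$ is Hölder continuous and computable in linear space.*

Intuitively, the state at time $t$ is described by the spike counts, which take only $O(\log t)$ bits.

### 3.1 Conservation and energy

The following lemma combines the conservation argument of [CCL17] with the usual potential function from the analysis of the perceptron.

**Lemma 1** *Every run has at most $\rho t\,\mathbf{OPT}/\alpha$ spikes in $[0,t]$ and satisfies (2). The canonical run is well defined.*

**Proof:** Let $\mathbf x^*$ be optimal for Problem 1. Between spikes, $\frac12\|\mathbf v\|_2^2$ has derivative $\mathbf b^\intercal\mathbf v=(\mathbf x^*)^\intercal\mathbf u\le\mathbf{OPT}$. A spike of index $i$ changes it by

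$$-\alpha\mathbf u_i+\alpha^2/2\le-\alpha/\rho.$$

It starts at zero and is nonnegative. This gives the bound on the number of spikes and the upper bound in (2). The argument applies to every finite initial segment, so the canonical rule fires only finitely often in bounded time.

The vector $\mathbf v(t)$ lies in the column space of $A$ and has $\|A^\intercal\mathbf v(t)\|_\infty\le1$, so it is bounded. Thus $\mathbf b=A\hat{\mathbf x}(t)+O(1/t)$. Since $\mathbf{OPT}$, as a function of $\mathbf b$, is a norm on the column space, the lower bound follows. ■

### 3.2 Proof of Theorem 3.1

Let $C=\alpha A^\intercal A$ and $\mathbf I=A^\intercal\mathbf b(\mathbf z)$, so that $\mathbf u=t\mathbf I-C\mathbf S$. We simulate the canonical run up to an integer time $T\ge2$. By Lemma 1, $\|\mathbf S\|_1=O(T)$ uniformly in $\mathbf z$.

Every spike time has the form $(1+(C\mathbf S')_i)/\mathbf I_i$, where $\mathbf I_i>0$ and $\mathbf S'$ is the count just before that instant. We therefore store only $\mathbf S$, $\mathbf S'$ and $i$. The simulation must decide who fires, which threshold is reached next, and whether time $T$ has passed. Each decision is determined by signs of expressions of the types

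$$\mathbf I_j,\qquad 1+(C\mathbf S)_j-T\mathbf I_j,\qquad (1+(C\mathbf S')_i)\,\mathbf I_j-(1+(C\mathbf S)_j)\,\mathbf I_i. \tag{3}$$

Let $\mathcal L_T$ be the finite family of all these expressions, with $\mathbf S,\mathbf S'$ in the range allowed by Lemma 1. They are affine functions of $\mathbf z$. After scaling by a fixed positive integer, their coefficients are combinations of finitely many fixed algebraic integers, with integer multipliers $O(T)$.

These algebraic integers lie in one number field, say of degree $D$. Define the *size* of an element to be the largest modulus of its conjugates. A nonzero algebraic integer has a nonzero integer norm, so

$$\text{a nonzero algebraic integer of size at most }X\text{ has modulus at least }X^{1-D}. \tag{4}$$

*Linear space.* Let $\mathbf z$ have $k$ binary places, and choose $T=2^{O(k)}$ so that the error at time $T$ is at most $2^{-k}$. The stored data take $O(k)$ bits. By (4), each expression in (3) is zero or has modulus at least $2^{-O(k)}$. Its sign is therefore determined by $O(k)$ digits of the fixed algebraic numbers. Bisection on their minimal polynomials produces these digits in space $O(k)$. We output $\alpha\mathbf S_1(T)/T$.

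*Hölder continuity.* Partition the cube into cells according to the signs ($+$, $-$ or $0$) of the members of $\mathcal L_T$. In the canonical run, $\hat{\mathbf x}_1(T)$ is constant on each cell. By continuity, $f$ varies by $O(T^{-\kappa})$ on the closure of a cell. This closure is the polytope obtained by making the strict inequalities weak.

The $\ell_\infty$ distance between two closures is the value of a linear program in $2d+1$ variables. It is attained at a vertex, so by Cramer's rule it is a ratio of algebraic integers of size $T^{O(1)}$. By (4) it is either zero or at least $T^{-K}$, for a constant $K$.

Hence $\|\mathbf z-\mathbf z'\|_\infty<T^{-K}$ forces the closures of the cells of $\mathbf z$ and $\mathbf z'$ to meet, and then $|f(\mathbf z)-f(\mathbf z')|=O(T^{-\kappa})$. This holds for every integer $T\ge2$, so $f$ is Hölder with exponent $\kappa/K$. ■

**Remark 3** For arbitrary real weights, (3) still shows that $\hat{\mathbf x}_1(T)$ in the canonical run is locally constant off finitely many hyperplanes. So any computed function, restricted to the complement of countably many hyperplanes, is a pointwise limit of continuous functions. Up to that exceptional set, the class in Theorem 2.2 cannot be enlarged.

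## 4 Programs in the dual world

We program a simple SNN in three steps. Section 4.1 shows that the dual vector can follow an ideal machine with bounded real registers. Section 4.2 gives this machine unbounded counters. Section 4.3 uses the counters to measure the input currents and to emit spikes at the required rate.

### 4.1 Shift machines

**Definition 3 (shift machine)** *A shift machine is a finite program that never halts and acts on a vector $\mathbf r$ of real registers, initially zero. It has two kinds of instruction.*

- *An addition adds a fixed algebraic number $a\in[-1,1]$ to one register.*
- *A test branches on the sign of $\mathbf g^\intercal\mathbf r$, for a fixed algebraic unit vector $\mathbf g$. Its margin is $|\mathbf g^\intercal\mathbf r|$.*

*Registers $m_0,\dots,m_d$ are called mailboxes. Between instructions, the environment may deliver an item to a mailbox by adding 1 to it.*

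An execution is *$L$-sparse* if at least $L$ instructions separate any two deliveries to the same mailbox. A machine is *tame* if there are constants $L,R,\mu>0$ such that, in every $L$-sparse execution,

- $\|\mathbf r\|_2\le R$ at all times, and
- the $k$-th instruction, if it is a test, has margin at least $\mu/k$.

The same $R$ and $\mu$ then work for every larger $L$.

We turn a tame machine into a directed graph without loops. Each edge $e$ has a unit label $\mathbf g_e$, and traversing it replaces $\mathbf r$ by $\mathbf r-\mathbf g_e$. There is a node for each instruction, and we add one auxiliary register.

- An addition of $a$ to register $i$ becomes a path of two edges, through a new node, to the next instruction. The labels are $-\frac a2\mathbf e_i+\sqrt{1-a^2/4}\,\mathbf e_{\rm aux}$ and $-\frac a2\mathbf e_i-\sqrt{1-a^2/4}\,\mathbf e_{\rm aux}$.
- A test becomes two such paths. The positive branch has labels $\mathbf g,-\mathbf g$, and the negative branch has labels $-\mathbf g,\mathbf g$.

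The dual space has an orthonormal basis with one vector for each node, one for each register, and further vectors $\mathbf e_0,\mathbf e_*,\mathbf e^{\rm in}_0,\dots,\mathbf e^{\rm in}_d$. There is a neuron for each edge $e$ from a node $p$ to a node $p'$. There are also a *starter* and $d+1$ *input neurons*:

$$\begin{aligned}
A_e&=\chi\,\mathbf e_0+\delta(\mathbf e_p-\mathbf e_{p'})+\gamma\,\mathbf g_e,\\
A_*&=\chi_*\mathbf e_0+\delta(\mathbf e_*-\mathbf e_{\rm start}),\\
A^{\rm in}_j&=\chi_{\rm in}\mathbf e^{\rm in}_j-\gamma\,\mathbf e_{m_j},\\
\mathbf b(\mathbf z)&=M\mathbf e_0+\chi_{\rm in}\textstyle\sum_{j=0}^d z_j\mathbf e^{\rm in}_j,\qquad z_0:=1.
\end{aligned}\tag{5}$$

Here "start" is the first instruction, $\delta=\sqrt{(2-\alpha)/12}$, $M=4L+14$, and $\gamma>0$ is a small rational. The positive numbers $\chi,\chi_*,\chi_{\rm in}$ make the columns unit vectors.

Intuitively, the columns act on three scales. The large common component makes the edge neurons inhibit each other, so they fire one at a time. The $\delta$-component moves a token along the graph and favors the edges that leave it. The $\gamma$-component decides between two such edges. Because the synapses are symmetric, a test disturbs the registers it reads, and the second edge of the branch undoes the disturbance.

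**Lemma 2** *For a tame machine and all sufficiently small $\gamma$, there is $c_0>0$ with the following property. Let $\mathbf z\in[0,1]^d$, $t\ge1$ and $0\le\xi\le c_0/t$. Then every $\xi$-run of (5) satisfies the following up to time $t$.*

1. *There are no negative spikes, and the starter fires once. The edge spikes trace an $L$-sparse execution whose deliveries are the input spikes.*
2. *By any time $t'\le t$, input neuron $j$ has fired $z_jt'/\alpha\pm2/\alpha$ times.*
3. *After the starter fires, any interval of length $\Delta$ contains $M\Delta/(\alpha\chi)\pm3$ edge spikes.*

**Proof:** See Appendix A. ■

### 4.2 Counters from a rotation

Let $\theta=\sqrt2-1$, and let $\langle x\rangle\in[-\frac12,\frac12)$ represent $x$ modulo 1. Define the Pell numbers by $q_0=0$, $q_1=1$ and $q_{s+1}=2q_s+q_{s-1}$. For $s\ge1$ they satisfy $2q_s\le q_{s+1}\le3q_s$. The following facts are classical (see [KN74]).

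**Lemma 3**

1. *For integers $a$ and $N\ne0$, we have $|N\theta-a|>1/(4|N|)$.*
2. *Fix an arc of length $y$ in $\mathbb R/\mathbb Z$ and an orbit $x,x+\theta,x+2\theta,\dots$. Among any $q_s$ consecutive points of the orbit, $q_sy\pm3$ lie in the arc. Among any $J$ consecutive points, $Jy\pm O(\log(J+1))$ do.*
3. *Given $q_{s-1},q_s$ with $s\ge2$ and a rational $y\in[0,1]$, one can compute in linear space and polynomial time an integer $0\le N<q_s$ with $|\langle N\theta\rangle+\frac12-y|\le3/q_s$.*

**Proof:** See Appendix B.1. ■

A *counter program* is a finite program with counters in $\{0,1,2,\dots\}$, initially zero. It has the following operations.

- *Increment* a counter, *decrement* it (with no effect at zero), or *test* it for zero.
- *Poll* a mailbox: branch on whether it holds an item, and if so collect one.
- *Sample* a counter with value $N$. If this is the $i$-th sample of the execution, it *succeeds* when $\langle\frac13+i\theta\rangle<\langle N\theta\rangle$. The program branches on the outcome.
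- Turn a *lamp* on or off. The lamp starts off and matters only in Section 5.
- *Emit*. This operation has no effect, and it occurs at just one place in the program text.

We require that every mailbox is polled at least once in every $K$ consecutive operations, for some constant $K$.

**Lemma 4** *Every counter program is simulated by a tame shift machine, with $O(1)$ instructions for initialization and for each operation. Emitting is a single addition instruction. The lamp is a register with values in $\{0,1\}$ that is never tested. For large $L$, each item in an $L$-sparse execution is collected before the next one reaches the same mailbox.*

**Proof:** See Appendix B.2. ■

The value $N$ is stored as $\langle N\theta\rangle$. The difficulty is the zero test, since a test for equality would be a tie between two neurons. We instead test membership in a window around zero that shrinks as the computation proceeds.

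### 4.3 Tracking an estimator

An *estimator* is a Turing machine that takes an integer $T\ge2$ and $\mathbf c\in\{0,\dots,T\}^d$, in binary, and outputs a rational $G(T,\mathbf c)\in[0,1]$ in space $O(\log T)$ and time $O(\sqrt T)$. One should think of $\mathbf c/T$ as a measurement of $\mathbf z$.

**Theorem 4.1** *For every estimator $G$ there are an algebraic network with $d$ inputs and constants $K\ge 1$, $c_0>0$ with the following property. Let $\mathbf z\in[0,1]^d$ and $y\in[0,1]$, and put*

$$\mathrm{err}(T):=\max\{|G(T,\mathbf c)-y|:\ \|\mathbf c-T\mathbf z\|_\infty\le K\}.$$

*Then for $t\ge2$ and $0\le\xi\le c_0/t$, every $\xi$-run on input $\mathbf z$ satisfies*

$$|\hat{\mathbf x}_1(t)-y|\le\frac Kt\Big(\log t+\sum_{s:\ 2\le q_s\le Kt}q_s\,\mathrm{err}(q_s)\Big). \tag{6}$$

**Proof:** Mailbox 0 serves as a clock. The program works in stages $s=3,4,\dots$, and stage $s$ lasts for $q_s$ clock items. It keeps two banks of counters, one *current* and one *idle*. Each bank has a timer, a level and $d$ tallies. The current timer is first set to $q_3=5$.

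**Algorithm 1** Tracking program

*Handler, called after each operation of the main routine:*

1. For $j=1,\dots,d$, poll mailbox $j$. If there is an item, increment current tally $j$.
2. Poll mailbox 0. If there is no item, return.
3. Sample the current level. On success, emit and turn the lamp on. Otherwise turn it off.
4. Decrement the current timer. If it is now zero, exchange the banks, which starts the next stage.

*Main routine, for $s=3,4,\dots$:*

1. Read and clear the idle tallies. Cap them at $q_{s-1}$ to obtain $\mathbf c$.
2. Compute $y_{s+1}=G(q_{s-1},\mathbf c)$.
3. Set the idle timer to $q_{s+1}$. Set the idle level to the integer that Lemma 3(3) gives for $q_{s+1}$ and $y_{s+1}$.
4. Wait until the banks are exchanged.

There is one copy of the handler. Its return address and the identity of the current bank are kept in counters of bounded value. So this is a counter program, and we apply Lemma 4 and then Lemma 2. Neuron 1 is the first edge of the emit instruction. The value of $L$ is chosen below.

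*The tallies are accurate.* Each mailbox holds at most one item. By Lemma 2(2), the number of items collected from mailbox $j$ by time $t'$ is therefore $z_jt'/\alpha\pm(2/\alpha+1)$. Apply this to mailboxes $j$ and $0$ at both ends of stage $s$. The final tally $j$ of that stage is

$$z_jq_s\pm4(2/\alpha+1). \tag{7}$$

This bound does not depend on $L$, and capping preserves it.

*The main routine finishes in time.* It does its arithmetic on a simulated Turing machine, whose tapes also hold $q_{s-1}$ and $q_s$. In stage $s$ this machine uses space $O(\log q_s)$ and makes $O(\sqrt{q_s})$ steps.

Represent each tape by two stacks. Deal the symbols of each stack cyclically to a large constant number of smaller stacks, and store each of these as the digits of a counter. These counters then have values $O(\sqrt{q_s})$. A push or pop multiplies or divides one of them by a constant, so it costs $O(\sqrt{q_s})$ operations.

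Transfers between the banks and the tapes use repeated halving or doubling. By (7) they cost $O(q_s)$ further operations. The main routine thus needs $O(q_s)$ instructions in stage $s$, including handler calls, with a constant independent of $L$.

On the other hand, for large $L$ the second clock item of stage $s$ is delivered after the stage begins. The stage therefore spans at least $(q_s-2)L$ instructions. We fix $L$ so large that the main routine always reaches its waiting step before the stage ends.

*The output is accurate.* The samples of stage $s$ test consecutive points of an orbit against an arc of length $y_s\pm3/q_s$, where $y_3=\frac12$. By Lemma 3(2), a complete stage emits $q_sy_s\pm6$ times. The first $J$ clock items of a stage produce $Jy_s\pm O(\log q_s)$ emissions.

By time $t$ there have been $T=t/\alpha+O(1)$ samples, and $O(\log t)$ stages have begun. Summing over these stages gives

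$$|\mathbf S_1(t)-yT|\le O(\log t)+\sum_s q_s|y_s-y|.$$

Stages 3 and 4 contribute $O(1)$. For $s\ge5$, the value $y_s$ comes from the tallies of the completed stage $s-2$. Hence $q_{s-2}\le T$, and (7) gives $q_s|y_s-y|\le9q_{s-2}\,\mathrm{err}(q_{s-2})$. Multiplying by $\alpha/t$ proves (6) for a large constant $K$. ■

The Pell numbers grow geometrically, so (6) has three consequences.

| If $\mathrm{err}(T)$ is | then $\hat{\mathbf x}_1(t)-y$ is |
|---|---|
| $o(1)$ | $o(1)$ |
| $O(T^{-\kappa})$ with $0<\kappa<1$ | $O(t^{-\kappa})$ |
| $O(1/T)$ | $O(\log t/t)$ |

Table 1: From the error of the estimator to the error of the firing rate.

### 4.4 Proofs of Theorems 2.1 and 2.2

**Proof of Theorem 2.1:** The "only if" direction is Theorem 3.1. Conversely, let $f$ be Hölder with exponent $\nu\le1$ and computable in linear space. A halting machine with linear space runs in time $O(2^{Dk})$ for some integer $D\ge1$.

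The estimator sets $k=\lfloor(\log T)/(2D)\rfloor$, rounds $\mathbf c/T$ to $k$ binary places, evaluates $f$ there, and clips the result to $[0,1]$. For $y=f(\mathbf z)$ we get $\mathrm{err}(T)=O(T^{-\nu/(2D)})$ uniformly in $\mathbf z$. Table 1 gives part 1.

In part 2, polynomial running time allows $k=\lfloor\log T\rfloor$. Then $\mathrm{err}(T)=O(1/T)$. ■

**Proof of Theorem 2.2:** By the Weierstrass theorem, $f$ is a pointwise limit of polynomials $P_1,P_2,\dots$ with rational coefficients. List them in an infinite binary string $\sigma_1\sigma_2\cdots$, using a fixed code with separators in which numerators, denominators and exponents are written in unary. A polynomial that occupies at most $k$ bits then has Lipschitz constant at most $k^2$ on the cube, in the $\ell_\infty$ norm. Set

$$\omega=\sum_{i\ge1}(1+\sigma_i)4^{-i}.$$

Every number at distance less than $4^{-k}/3$ from $\omega$ has the same first $k$ digits in base 4.

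The following estimator does not depend on $f$. It sets $k=\lfloor\log\log T\rfloor$ and decodes the first $k$ base-4 digits of $c_{d+1}/T$. It takes the last complete polynomial found there and evaluates it at $(c_1,\dots,c_d)/T$, rounded to $k$ binary places. It outputs the result clipped to $[0,1]$, or 0 if it found no polynomial. This takes space $O(\log T)$ and polylogarithmic time.

On input $(\mathbf z,\omega)$ and for large $T$, the digits are decoded correctly. The polynomial used is then $P_{i(T)}$, where $i(T)\to\infty$. For $y=f(\mathbf z)$,

$$\mathrm{err}(T)\le|P_{i(T)}(\mathbf z)-f(\mathbf z)|+k^2(2^{-k}+K/T)\to0.$$

Table 1 completes the proof. ■

## 5 Back to $\ell_1$ minimization

It remains to let the computation control the total firing rate. We attach two pairs of neurons that compete to absorb one large current. One pair does so almost optimally. The other needs $\lambda$ times as many spikes, and it can compete because each of its two neurons pushes the other over the threshold. The lamp decides which pair wins.

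By Lemma 2, the total rate of the network of Theorem 4.1 tends to

$$\Phi(\mathbf z):=M/\chi+\textstyle\sum_{j=0}^dz_j.$$

**Lemma 5** *Let $\lambda\in(1,\rho)$ be rational, and let $\gamma$ be sufficiently small. For every rational $B>0$, one can add five neurons and a constant current to the network of Theorem 4.1 so that it remains algebraic, (6) still holds for every run, and*

1. *$(1-2\alpha\gamma^2)B\le\mathbf{OPT}\le\Phi(\mathbf z)+B$;*
2. *along any sequence $t\to\infty$ on which $\hat{\mathbf x}_1(t)\to1$, we have $\|\hat{\mathbf x}(t)\|_1\to\Phi(\mathbf z)+B$;*
3. *along any sequence $t\to\infty$ on which $\hat{\mathbf x}_1(t)\to0$, we have $\|\hat{\mathbf x}(t)\|_1\to\Phi(\mathbf z)+\lambda B$.*

**Proof:** See Appendix C. ■

**Proof of Theorem 2.3:** Inequality (2) is in Lemma 1. In Lemma 5, choose $\lambda$ close to $\rho$, then $\gamma$ small, and then $B$ large. Since $\Phi$ is bounded independently of $B$, we can ensure

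$$\Phi+B\le(1+\epsilon)\mathbf{OPT},\qquad \Phi+\lambda B\ge(\rho-\epsilon)\mathbf{OPT}.$$

For part 1, enumerate the Turing machines over a fixed alphabet. On input $(T,c)$ with $c>0$, the estimator rounds $T/c$ to the nearest integer $k'$. It outputs 1 if machine $k'$ halts on the empty tape within $\lfloor\log\log T\rfloor$ steps. In all other cases it outputs 0.

For $z=1/k$ and large $T$, we have $k'=k$. Thus $\hat{\mathbf x}_1(t)$ tends to 1 if machine $k$ halts and to 0 otherwise, and Lemma 5 applies.

For part 2, let the estimator output the parity of $\lfloor\log\log T\rfloor$, and fix any rational input. Consider the times $t_i$ with $Kt_i=2^{2^{i+1}}-1$, and let $y$ be the parity of $i$. Only terms with $q_s<2^{2^i}$ contribute to the sum in (6), so that sum is $O(\sqrt{t_i})$. Hence $\hat{\mathbf x}_1(t_i)$ tends to 1 along odd $i$ and to 0 along even $i$.

For the last assertion, take a rational $\epsilon>0$ with $\rho'(1+\epsilon)<\rho-\epsilon$. On the instances of part 1, machine $k$ halts if and only if $X\le(1+\epsilon)\mathbf{OPT}$. The value of a linear program with algebraic data is exactly computable, so finding $X$ would decide the halting problem. ■

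## 6 The precision of the weights

Irrational weights are needed even for the tuning curve $z^2$. Any given accuracy, however, needs only a few of their digits. The second fact parallels the "linear precision" lemma of [SS94].

**Theorem 6.1**

1. *Suppose a network with one input has rational $A^\intercal A$, $A^\intercal\mathbf b_0$ and $A^\intercal\mathbf b_1$, and computes a differentiable function $f$. Then $f$ is affine.*
2. *For the network of Theorem 4.1 there is $c_1>0$ with the following property. The bound (6) still holds at time $t\ge2$ if each entry of $A^\intercal A$ and of $A^\intercal\mathbf b(\mathbf z)$ is changed arbitrarily by at most $c_1/t^2$.*

**Proof:** For part 1, let $z=a/q$ be rational and consider the canonical run. At times $q,2q,3q,\dots$, the potential vector lies in $[-1,1]^n$ and has a common denominator independent of $z$. It therefore takes at most $K$ values, for a constant $K$.

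The potentials determine the future, so the run is eventually periodic with period $kq$ for some $k\le K$. Hence

$$q\,f(a/q)\in\Lambda:=(\alpha/K!)\,\mathbb Z.$$

If $a/q<a'/q'$ are Farey neighbors, the difference quotient of $f$ between them is $qq'\big(f(a'/q')-f(a/q)\big)\in\Lambda$. Every point lies between arbitrarily close Farey neighbors, so $f'$ takes values in the discrete set $\Lambda$. By Darboux's theorem, $f'$ is constant.

For part 2, Lemma 2 gives a constant $K'$ such that, for $\xi\le c_0/t$, every initial segment of a $\xi$-run within $[0,t]$ has fewer than $K't-1$ spikes. Follow a run of the perturbed network until time $t$ or until $\lfloor K't\rfloor$ spikes have occurred.

On this segment, its potentials differ by $O(c_1/t)$ from those of the original network with the same spikes. For small $c_1$, it is thus a segment of a $(c_0/t)$-run of the original network. So the spike limit is not reached, and Theorem 4.1 applies. ■

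## A Proof of Lemma 2

In this proof, the constants in $O(\gamma^2)$ depend only on $\alpha$, $d$ and $R$. We take $c_0\le\gamma^2/5$, so that $\xi\le\gamma^2/5$. For small $\gamma$,

$$\chi_*^2=1-2\delta^2,\qquad \chi^2=\chi_*^2-\gamma^2\ge\tfrac12,\qquad \chi_{\rm in}^2=1-\gamma^2,\qquad 3\delta^2<\tfrac12.$$

**The first spike.** Before any spike, at time $t'$, the starter has potential $\chi_*Mt'\le1+\xi$. Each edge has potential

$$\chi Mt'\le(1-\gamma^2/2)(1+\xi)<1-\xi.$$

Each input neuron has potential in $[0,t']$, and $t'<\frac12$. So the starter fires first.

**The invariant.** We proceed by induction along the run. Suppose the spikes so far trace an $L$-sparse execution that has reached node $q$ with registers $\mathbf r$. A delivery in the middle of an instruction is regarded as coming right after it. This is valid because the second edge of an instruction is forced and additions commute. By tameness, $\|\mathbf r\|_2=O(1)$.

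Let $D_j$ count the spikes of input neuron $j$. At time $t'$, for some number $h$,

$$\mathbf v=h\,\mathbf e_0+\alpha\delta(\mathbf e_q-\mathbf e_*)+\alpha\gamma\,\mathbf r+\chi_{\rm in}\sum_j(z_jt'-\alpha D_j)\,\mathbf e^{\rm in}_j.$$

Put $H=\chi h+\alpha\delta^2$. We maintain the invariant

$$1-\alpha\le H\le1+O(\gamma^2). \tag{8}$$

Just after the starter fires, $H=1-\alpha+3\alpha\delta^2+O(\gamma^2)$, which lies in $[1-\alpha,1)$.

**Only edges leaving $q$ can fire.** An edge $e$ from $p$ to $p'$ has potential

$$\chi h+\alpha\delta^2(\mathbf 1_{p=q}-\mathbf 1_{p'=q})+\alpha\gamma^2\mathbf g_e^\intercal\mathbf r.$$

The starter has potential $\chi_*h-\alpha\delta^2(1+\mathbf 1_{q=\rm start})$. Thus an edge leaving $q$ has potential $H+\alpha\gamma^2\mathbf g_e^\intercal\mathbf r$. All other edges, and the starter, have potentials in

$$\big[H-3\alpha\delta^2-O(\gamma^2),\ H-\alpha\delta^2+O(\gamma^2)\big].$$

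By (8), the upper end is below $1-\xi$ for small $\gamma$. The lower end is above $-1+\xi$, because $3\alpha\delta^2<(2-\alpha)/2$. So the only possible spike among these neurons is a positive spike of an edge leaving $q$.

**The invariant is preserved.** While time passes, $H$ grows at speed $\chi M$. Condition 2 of Definition 1, applied to an edge leaving $q$, then keeps $H\le1+O(\gamma^2)$. Input spikes do not change $H$. An edge fires only when $H\ge1-O(\gamma^2)$, and it lowers $H$ by $\alpha\chi^2$. The new value is $1-\alpha+2\alpha\delta^2+O(\gamma^2)$, which lies in $[1-\alpha,1)$. This preserves (8).

The interval in (8) has length at most $3\alpha\chi^2$. Comparing the growth of $H$ with its drops proves part 3.

**Input neurons.** Let $Y_j=\chi_{\rm in}^2(z_jt'-\alpha D_j)$. Input neuron $j$ has potential $Y_j+O(\gamma^2)$. The number $Y_j$ starts at zero. It grows at speed at most 1, and only while $Y_j\le1+O(\gamma^2)$. It drops by $\alpha\chi_{\rm in}^2$, and only from values at least $1-O(\gamma^2)$. Therefore

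$$\min\{0,\ 1-\alpha-O(\gamma^2)\}\le Y_j\le1+O(\gamma^2).$$

This excludes negative spikes and proves part 2. It also shows that consecutive spikes of an input neuron are at least $\alpha/2$ apart in time. By part 3, at least $M/2-3=2L+4$ edge spikes separate them. So the execution remains $L$-sparse.

**Tests branch correctly.** Suppose $q$ is a test with vector $\mathbf g$, reached as the $k$-th instruction. By tameness, $|\mathbf g^\intercal\mathbf r|\ge\mu/k$ throughout the stay at $q$, even if deliveries occur during the stay. Part 3 gives $k=O(Mt)$. For small $c_0$ we therefore have

$$\alpha\gamma^2|\mathbf g^\intercal\mathbf r|>\xi.$$

On arrival at $q$ we have $H<1$. Time passes only while both edges leaving $q$ have potential at most $1+\xi$, that is, while $H+\alpha\gamma^2|\mathbf g^\intercal\mathbf r|\le1+\xi$. Hence $H\le1$ throughout the stay. The edge of the wrong branch has potential $H-\alpha\gamma^2|\mathbf g^\intercal\mathbf r|<1-\xi$, so it cannot fire.

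Every other node has a single outgoing edge. This completes the induction. ■

**Remark 4** The proof is unchanged if additional neurons displace a register that is never tested, by a net amount of at most 1, and affect no other coordinate used above. Such a displacement alters only the $O(\gamma^2)$ terms.

## B Lemmas on counters

### B.1 Proof of Lemma 3

For part 1, assume $N>0$ and write $N\theta-a=N\sqrt2-a'$. If this has modulus at least $\frac12$, we are done. Otherwise $0<N\sqrt2+a'<4N$. The claim then follows from $|2N^2-a'^2|\ge1$.

Since $\theta^2=1-2\theta$, induction gives $q_s\theta-q_{s-1}=-(-\theta)^s$ and $q_s\le\theta^{1-s}$ for $s\ge1$. Consequently

$$|N\theta-Nq_{s-1}/q_s|<1/q_s\qquad(0\le N<q_s). \tag{9}$$

Consecutive Pell numbers are coprime. By (9), any $q_s$ consecutive orbit points can therefore be matched with $q_s$ equally spaced points of the circle, each at distance less than $1/q_s$. An arc of length $y$ contains $q_sy\pm1$ of the equally spaced points. Enlarging or shrinking the arc by $1/q_s$ at each end gives the first claim of part 2.

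For the second claim, repeatedly remove a block whose length is the largest Pell number that fits. Each block takes at least a third of what remains, so there are $O(\log(J+1))$ blocks.

For part 3, choose an integer $a$ with $|a|\le q_s/2-1$ and $|a-q_s(y-\frac12)|\le2$. Use Euclid's algorithm to solve $Nq_{s-1}\equiv a\pmod{q_s}$ with $0\le N<q_s$. By (9) and the bound on $|a|$, we have $|\langle N\theta\rangle-a/q_s|<1/q_s$. ■

### B.2 Proof of Lemma 4

One register is set to 1, so that tests may use affine forms. A counter with value $N$ is stored in a register $x=\langle N\theta\rangle$. To increment it, add $\theta$, and then subtract 1 if $x>\frac12$. Decrementing is symmetric and is preceded by a zero test.

A register $\varphi$, initially set to $\frac13$, holds the sampling phase. A sample advances it in the same way and compares it with $x$. A poll compares the mailbox with $\frac12$ and subtracts 1 if it is larger. Emitting adds 0 to a register. The state of the lamp is copied in a counter, so the lamp register is never tested.

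**The zero test.** Two *window* registers $w_1,w_2\in(0,1)$ are initially set to $\frac13$ and $\frac23$. Before each operation, repeat the following 96 times: add $\theta$, modulo 1, to the larger of $w_1,w_2$. The smaller one is always kept, so $\min(w_1,w_2)$ is the least value either has taken since initialization.

By the $i$-th operation, one of them has run through at least $48i$ consecutive points of an orbit. These include $q_s$ consecutive points for some $q_s>16i$. By Lemma 3(2), one of these points lies in the arc $(0,\frac1{4i})$. Thus

$$0<\min(w_1,w_2)<\frac1{4i}.$$

Every counter has value $N\le i$. If $N\ge1$, Lemma 3(1) gives $|x|>\frac1{4i}$. So $N=0$ exactly when the four numbers $w_1-x$, $w_1+x$, $w_2-x$ and $w_2+x$ are all positive.

**Tameness.** Each operation takes $O(1)$ instructions, and every mailbox is polled at bounded intervals. For large $L$, each item is therefore collected before the next arrives. All registers stay in $[-2,2]$.

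Let $\Gamma=\mathbb Z+\mathbb Z\theta$. Counters and mailboxes lie in $\Gamma$. The registers $w_1$ and $\varphi$ lie in $\frac13+\Gamma$, and $w_2$ lies in $\frac23+\Gamma$. The forms tested are

$$x-\tfrac12,\quad x+\tfrac12,\quad w_j-x,\quad w_j+x,\quad w_1-w_2,\quad w_j-1,\quad \varphi-\tfrac12,\quad \varphi-x,\quad m_j-\tfrac12.$$

At the $k$-th instruction, each has a value $a/6+N\theta$, where $a$ is not divisible by 6 and $|N|\le k$. If $N=0$, its modulus is at least $\frac16$. Otherwise Lemma 3(1), applied to $6N$, bounds it below by $1/(144k)$. Normalizing the form divides it by at most $\sqrt2$, so the margin is at least $1/(204k)$. ■

## C Proof of Lemma 5

In this proof, the constants in $O(\gamma^2)$ depend only on $\alpha$ and $\lambda$. Put

$$\beta=\alpha\gamma^2,\qquad w=1-\frac{1-\beta/2}{\lambda},\qquad \lambda_0=\frac{\lambda}{1-2\beta},\qquad \zeta=\frac{w}{\alpha\sqrt{1-\gamma^2}}.$$

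The assumption $1<\lambda<\rho$ says that $0<1-1/\lambda<\alpha/2$. So for small $\gamma$,

$$0<2w<\alpha(1-\gamma^2). \tag{10}$$

Take four new orthonormal vectors $\mathbf f_0,\dots,\mathbf f_3$. Add $\lambda\gamma B\,\mathbf f_0$ to $\mathbf b$, and add five unit columns, in which $\pm$ denotes a choice of sign:

$$\begin{aligned}
P_\pm&=\gamma\,\mathbf f_0\pm\sqrt{1-\gamma^2}\,\mathbf f_1,\\
Q_\pm&=\lambda\gamma\,\mathbf f_0\pm\big(\gamma\,\mathbf e_{\rm lamp}+\sqrt{1-\lambda^2\gamma^2-\gamma^2}\,\mathbf f_2\big),\\
Z&=\lambda_0\gamma\,\mathbf f_0-\zeta\,\mathbf f_1+\sqrt{1-\lambda_0^2\gamma^2-\zeta^2}\,\mathbf f_3.
\end{aligned}$$

Let $n_P$ be the number of spikes of $P_+$ minus that of $P_-$, and define $n_Q$ likewise. Let $n_Z$ count the spikes of $Z$. Let $\ell\in\{0,\frac12,1\}$ be the lamp value written by the edge neurons, where $\frac12$ occurs in the middle of an instruction. With $Y=\gamma\,\mathbf f_0^\intercal\mathbf v$, the new potentials are

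$$\begin{aligned}
\mathbf u(P_\pm)&=Y\pm\big(w\,n_Z-\alpha(1-\gamma^2)n_P\big),\\
\mathbf u(Q_\pm)&=\lambda Y\pm\big(\beta\ell-\alpha(1-\lambda^2\gamma^2)n_Q\big),\\
\mathbf u(Z)&=\lambda_0Y+w\,n_P-\alpha(1-\lambda_0^2\gamma^2)n_Z.
\end{aligned}$$

**The invariant.** Until a new neuron fires, $0\le Y\le1/\lambda_0$. The potentials of $P_\pm$ and $Q_\pm$ then lie in $(-1,1)$, so $Z$ is the first new neuron to fire. We claim that from then on there are no negative spikes, and

$$n_Z=1,\qquad n_P,n_Q\in\{0,1\},\qquad 1-w-O(\gamma^2)\le Y\le1-w. \tag{11}$$

The new neurons displace the lamp register by $-n_Q$. By Remark 4, we may therefore run this induction together with that of Lemma 2.

Under (11), we have $\lambda Y\le1-\beta/2$, and both $\lambda Y$ and $\lambda_0Y$ equal $1+O(\gamma^2)$. The formulas above and (10) give the following.

- All five potentials are at least $1-\alpha-O(\gamma^2)>-1$.
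- The potential of $Z$ is at most $1+w-\alpha+O(\gamma^2)<1$.
- $P_-$ is below threshold when $n_P=0$, and $P_+$ is below threshold when $n_P=1$.
- $Q_-$ is below threshold when $n_Q=0$, and $Q_+$ is below threshold when $n_Q=1$.

This preserves the conditions on $n_Z$, $n_P$ and $n_Q$.

The number $Y$ grows only while time passes. By (10), one of $P_\pm$ always has potential at least $Y+w$. This preserves $Y\le1-w$.

Finally, each spike of $Z$, $P_+$ or $Q_+$ occurs at $Y\ge(1-2\beta)/\lambda$. Before the next such spike, each of $P_-$ and $Q_-$ fires at most once. Every spike of a new neuron lowers $Y$ by $O(\gamma^2)$. This proves the lower bound in (11).

In particular, the original neurons still satisfy Lemma 2 and (6).

**Counting spikes.** From now on, constants in $O(1)$ may depend on the whole network. Consider a segment of the run of duration $\Delta$, with $N_P$ spikes of $P_\pm$ and $N_Q$ spikes of $Q_\pm$. Since $Y$ is bounded,

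$$\alpha(N_P+\lambda N_Q)=\lambda B\Delta+O(1). \tag{12}$$

Suppose $\ell=0$ throughout the segment. Then $Q_+$ has potential at most $\lambda Y<1$, so $N_Q\le1$. By (12),

$$\alpha(N_P+N_Q)=\lambda B\Delta+O(1).$$

Suppose instead that $\ell=1$ throughout. One of $Q_\pm$ then has potential at least $\lambda Y+\beta$. So time passes only while $Y\le(1-\beta)/\lambda<1-w$. But $P_+$ fires only at $Y=1-w$, and its spike lowers $Y$. It therefore fires at most once in the segment, and $N_P\le3$. By (12),

$$\alpha(N_P+N_Q)=B\Delta+O(1).$$

A segment with $\ell=\frac12$ has bounded duration, by Lemma 2(3). By (12) it contains $O(1)$ spikes of new neurons.

Now let $\hat{\mathbf x}_1(t)\to1$ along a sequence of times. Then all but $o(t)$ of the $t/\alpha+O(1)$ samples succeed. Consecutive samples are $O(1)$ apart in time, and the lamp changes only after a sample. So the run up to time $t$ splits into $o(t)$ segments of constant $\ell$, and those with $\ell\ne1$ have total duration $o(t)$. The total rate of the new neurons tends to $B$, and that of the original neurons tends to $\Phi(\mathbf z)$. This proves part 2. Exchanging successes and failures proves part 3.

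**The value of the linear program.** The dual vector is bounded along the run, with or without the new neurons. So in both networks $\mathbf b$ lies in the column space.

The vector $\mathbf v^\circ=\mathbf f_0/(\lambda_0\gamma)$ satisfies $\|A^\intercal\mathbf v^\circ\|_\infty\le1$. By weak duality,

$$\mathbf{OPT}\ge\mathbf b^\intercal\mathbf v^\circ=(1-2\beta)B.$$

For the upper bound, the added current equals $\frac B2(Q_++Q_-)$, which has $\ell_1$ cost $B$. By Lemma 1 applied to the original network, the rest of $\mathbf b$ has cost at most $\Phi(\mathbf z)$. This proves part 1. ■
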